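\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oC}{{\mathbb C}}
\newcommand{\oZ}{{\mathbb Z}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\id}{{\rm id}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\renewenvironment{proof}{\par\medskip\noindent{\bf Proof:} }{\hfill $\square$\par\medskip}

\begin{document}
\begin{center}
{\Large\sc Exact Rates for the Alignment of Closed Curves\\[.05in]
by Trigonometric Flows}\\[.4in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent
{\bf Abstract}\\
Closed curves may be aligned by a shift followed by the flow of a
trigonometric polynomial of degree $m$ that vanishes at the root. We
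determine how well this family approximates a given smooth
reparametrisation. First, we show that if all fixed points have finite
multiplicity, the uniform error either decays faster than any power of $m$
or has exact order $m^{-2+1/k}$ for an explicit integer $k$. Generically
$k=1$, and analyticity does not help. Then, we prove that the error in
speed is generically asymptotic to $\kappa/\log m$ and identify the
constant $\kappa$. The lower bounds place no restriction on the size of
the coefficients. Finally, we deduce from Herman's theorem that another
normalisation, with the same number of parameters, gives exponential
convergence for every analytic reparametrisation, and we apply the results
to least squares alignment.\\[0.1in]
{\em Keywords \& Phrases:}
alignment, diffeomorphism, flow, Mather invariant, saturation,
stationary velocity field, trigonometric approximation.
}
\end{quote}

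\section{Introduction}

Two tracings of the same closed contour seldom start at the same point or
proceed at the same speed, so they must be aligned before they can be
averaged. For her spectral mean, Van Lieshout \cite{Lies13} uses the maps
$\theta\mapsto\varphi_f(\theta-\alpha)$. Here $\alpha$ is a shift and
$\varphi_f$ is the flow at time one of a trigonometric polynomial $f$ of
degree $m$ with $f(\pm\pi)=0$. Such stationary velocity fields guarantee
invertibility and are common in image registration \cite{Arsi06,Ashb07}.
It is natural to ask how large $m$ must be. Since trigonometric polynomials
approximate analytic functions exponentially fast, one might expect the
same of their flows.

It is classical that a typical diffeomorphism of an interval is not the
flow of a $C^1$ field \cite{Kope70}. The obstruction is the Mather
invariant, which is continuous in the $C^2$ topology, see \cite{EynaNava}.
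In weaker topologies approximation is possible. Bonatti, Crovisier, Vago
and Wilkinson \cite{BCVW08} remove the invariant by a $C^1$-small
perturbation, without a rate. De Nitti and Fern\'andez-Real \cite{NittFern}
construct a Lipschitz field with the prescribed flow when the fixed points
are hyperbolic; with Jackson's theorem this gives a uniform error $O(1/m)$.
Quantitative results also exist for maps close to the identity
\cite{GelfViei}, and for time dependent fields when cost is measured by the
time horizon \cite{Chen26}. We are not aware of lower bounds in terms of
the degree. They do not follow from the roughness of the exact field,
because very different fields can have nearly the same flow.

Here, we find the exact rates. For an open and dense set of smooth
reparametrisations, which contains $\theta+\frac12\sin\theta$, the best
uniform error has order $1/m$ and the best error in log speed is asymptotic
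to $\kappa/\log m$, where $\kappa>0$ is a conjugacy invariant. More
generally, we find the uniform error whenever the fixed points have finite
multiplicity, hence for all analytic reparametrisations. Unless it decays
faster than every power, its order is one of
\[
m^{-1},\quad m^{-3/2},\quad m^{-5/3},\quad m^{-7/4},\quad\dots,
\]
and each of these occurs. The main tool is a rigidity lemma. It says that
near a fixed point, a sufficiently accurate flow forces the polynomial
itself to be accurate. The slow rates are caused by the constraint
$f(\pm\pi)=0$ and disappear when it is exchanged for another one.

The paper is organised as follows. Section~\ref{S:prelim} collects facts on
flows and fixed points. In Section~\ref{S:error} we prove the rigidity lemma
and derive the rates. Section~\ref{S:free} treats the alternative
constraint, and Section~\ref{S:applic} contains examples, the genericity
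statement and the consequence for least squares alignment. We end with a
discussion.

\section{Warps and flows}
\label{S:prelim}

In this section we fix notation and recall the results that we need.
Throughout, $\|\cdot\|$ is the supremum norm, $\osc$ is supremum minus
infimum, and $d(x)$ is the distance from $x$ to $2\pi\oZ$. Constants $C$ may
change from line to line but do not depend on $m$. We write
$a_m\asymp b_m$ if $a_m/b_m$ is bounded away from zero and infinity for
large $m$. Powers of maps denote iterates.

\subsection{Flows}

A {\em warp\/} is a $C^\infty$ function $\psi:\oR\to\oR$ with $\psi'>0$ and
$\psi(x+2\pi)=\psi(x)+2\pi$. It is {\em rooted\/} if $\psi(\pi)=\pi$. For a
Lipschitz function $f$, the {\em flow\/} $\varphi_f(\theta)$ is the value at
time one of the solution of $x'=f(x)$, $x(0)=\theta$. The fixed points of
$g=\varphi_f$ are the zeros of $f$. If $f$ is $C^1$, then
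\begin{equation}
\label{e:Julia}
f\circ g^n=(g^n)'\,f\quad(n\in\oZ),\qquad
\int_x^{g(x)}\frac{dy}{f(y)}=1\quad(f(x)\neq0).
\end{equation}
If $u$ has Lipschitz constant $L$, Gronwall's inequality gives
\begin{equation}
\label{e:Gronwall}
|\varphi_f(x)-\varphi_u(x)|\leq e^L\int_0^1|(f-u)(\varphi_{sf}(x))|\,ds.
\end{equation}
Since $\log\varphi_f'(x)=\int_0^1f'(\varphi_{sf}(x))\,ds$, for smooth fields
we also have
\begin{equation}
\label{e:Gronwall1}
\|\log\varphi_f'-\log\varphi_u'\|\leq\|f'-u'\|+e^L\|u''\|\,\|f-u\|.
\end{equation}

\subsection{The alignment family}

Write $\cT_m$ for the real trigonometric polynomials of degree at most $m$.
The maps used in \cite[Section~4]{Lies13} form the following family, which
has $2m+1$ parameters.

\begin{defn}
\label{d:family}
Let $\cR_m=\{\varphi_f(\cdot-\alpha): f\in\cT_m,\ f(\pi)=0,\ \alpha\in\oR\}$.
The errors in position and in speed of a warp $\psi$ are
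\[
E_m(\psi)=\inf_{h\in\cR_m}\|h-\psi\|,\qquad
D_m(\psi)=\inf_{h\in\cR_m}\left\{\|h-\psi\|+\|\log h'-\log\psi'\|\right\}.
\]
\end{defn}

Neither error changes when $\psi$ is replaced by $\psi(\cdot+\alpha)$, and
exactly one of these shifts is rooted. Hence it suffices to consider rooted
warps. If $\psi$ is rooted and $h=\varphi_f(\cdot-\alpha)\in\cR_m$, then
$h(\pi+\alpha)=\psi(\pi)$, so that
\begin{equation}
\label{e:shift}
|\alpha|\leq\|h-\psi\|/\min\psi',\qquad
\|\varphi_f-\psi\|\leq C\|h-\psi\|.
\end{equation}
For periodic $u$ we let $S_mu$ be the Fourier sum of degree $m$ and put
$S_m^0u=S_mu-S_mu(\pi)$. If $u(\pi)=0$, then $\|S_m^0u-u\|\leq2\|S_mu-u\|$.

\subsection{Fixed points and the Mather invariant}
\label{S:Mather}

The {\em multiplicity\/} $k_a$ of a fixed point $a$ of $\psi$ is the order of
the zero of $\psi-\id$ at $a$. A rooted warp is of {\em finite type\/} if all
multiplicities are finite, and {\em hyperbolic\/} if they all equal one.
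Every analytic rooted warp other than the identity is of finite type.

Let $\psi$ be of finite type. A {\em gap\/} is an open interval between
consecutive fixed points; modulo $2\pi$ there are finitely many. A
{\em clock\/} on a gap $I$ is a $C^\infty$ diffeomorphism $\tau:I\to\oR$ with
$\tau\circ\psi=\tau+1$. The corresponding {\em generator\/} $v=1/\tau'$ has
flow $\psi$ on $I$.

By theorems of Sternberg \cite{Ster57} for $k_a=1$ and Takens \cite{Take73}
for $2\leq k_a<\infty$, near a fixed point $a$ the map $\psi$ is the flow of
a $C^\infty$ field $v_a$. This field has a zero of order $k_a$ at $a$. Its
leading coefficient is $\ell_a=\log\psi'(a)$ if $k_a=1$, and that of
$\psi-\id$ otherwise. It is unique, because the ratio of two such fields is
$\psi$-invariant and tends to one at $a$. By (\ref{e:Julia}), $v_a$ extends
to a generator on both adjacent gaps. We write $\tau_a$ for its clock on the
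gap under consideration, which is defined up to an additive constant.

Any generator $v$ on a gap with end point $a$ can be written as
\begin{equation}
\label{e:P}
v=v_a\,P(\tau_a),\qquad\int_0^1\frac{dt}{P(t)}=1,
\end{equation}
with $P$ smooth, positive and of period one. Since
$v'=v_a'P(\tau_a)+P'(\tau_a)$, and likewise at the other end point, every
generator has a bounded derivative.

\begin{defn}
A gap with end points $a$ and $b$ is {\em obstructed\/} if $v_a$ and $v_b$ do
not coincide on it. Its {\em order\/} is $\max(k_a,k_b)$.
\end{defn}

The map $\tau_b\circ\tau_a^{-1}$, taken modulo translations, is the Mather
invariant of the gap \cite{BCVW08,EynaNava}. Thus, a gap is obstructed
precisely when its Mather invariant is non-trivial.

\section{Approximation error}
\label{S:error}

\subsection{Rigidity near a fixed point}

Definition~\ref{d:family} does not bound $f$, so Bernstein's inequality
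cannot be applied directly. The next lemma obtains a local bound from the
flow. Its proof uses Bernstein's device of rescaling polynomials to entire
functions of exponential type.

\begin{res}
\label{l:rigid}
Let $0$ be a fixed point of multiplicity $k<\infty$ of a warp $\psi$ and
write $v=v_0$. For $m$ in an infinite set, let $f_m\in\cT_m$ and
$g_m=\varphi_{f_m}$. Assume that either
\begin{itemize}
\item[(a)] $\|g_m-\psi\|=o(m^{-2+1/k})$, or
\item[(b)] $k=1$, $g_m(0)=0$ and $\|g_m'-\psi'\|\to0$.
\end{itemize}
Then there is a $p_0>0$ with the following property. If $x_m\to0$ and
$mv(x_m)\to p$ with $0<|p|\leq p_0$, then
\[
mf_m(x_m+z/m)\to p+v'(0)z
\]
locally uniformly in $z\in\oC$.
\end{res}

\begin{proof}
Choose $c>0$ and a small $r\in(0,1)$ such that the following holds on
$[-2r,2r]$. First, $c|x|^k/2\leq|v(x)|\leq2c|x|^k$. Secondly, on each side
of $0$ one of the maps $\psi^{\pm1}$, to be called $\sigma$, moves points
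towards $0$ and satisfies $0<\sigma'\leq1$. Fix $\mu\in(0,1)$ such that
$|\sigma(x)|^k\geq\mu|x|^k$ on this interval.

\medskip\noindent{\em Step 1: a weighted norm.}
There is a constant $C_r$ such that
\begin{equation}
\label{e:Remez}
\|f\|\leq e^{C_rm}\sup_{|x|\leq r/2}|f(x)|,\qquad f\in\cT_m.
\end{equation}
This is a weak form of the Remez inequality \cite[Section~5.1]{BorwErde95}.
Let $Q(x)=K(1-\cos x)^k$, with $K$ chosen so that $Q(r)-Q(r/2)=C_r+1$. Write
$Q(x)={\rm Re}\,q(e^{ix})$ for a polynomial $q$, and put
\[
B=1+\max_{|\zeta|\leq1}|q'(\zeta)|,\qquad p_0=\frac{\pi}{B},\qquad
\eta=\frac{\mu p_0}{40c}.
\]
Define
\[
w_m(x)=\left(\eta+m\,d(x)^k\right)^2e^{mQ(x)},\qquad
A_m=\max_x\frac{|f_m(x)|}{w_m(x)}.
\]
For large $m$, $A_m>0$. Let the maximum be attained at $y_m\in[-\pi,\pi]$.
If $r\leq|x|\leq\pi$, then (\ref{e:Remez}) gives
$|f_m(x)|\leq e^{C_rm}A_mw_m(r/2)\leq e^{-m}A_mw_m(x)$. Hence $|y_m|<r$.

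For real $x$, set $F_{m,x}(z)=f_m(x+z/m)/(A_mw_m(x))$. We claim that,
uniformly in $m$ and $x$,
\begin{equation}
\label{e:type}
|F_{m,x}(z)|\leq C(1+|z|)^{2k}e^{B|z|},\qquad z\in\oC.
\end{equation}
Indeed, $F_{m,x}(z)e^{iz}$ is a polynomial in $e^{iz/m}$. Therefore
\[
F_{m,x}(z)\,(z+i)^{-2k}
\exp\left\{iz-m\left[q(e^{i(x+z/m)})-q(e^{ix})\right]\right\}
\]
is bounded and holomorphic on the closed upper half plane. On the real line
its modulus is at most $C$, because
$m\,d(x+z/m)^k\leq2^{k-1}(m\,d(x)^k+|z|^k)$. By the maximum principle the
same bound holds on the half plane. There the exponent has modulus at most
$B|z|$. This proves (\ref{e:type}) for ${\rm Im}\,z\geq0$, and reflection
gives the rest. In particular, the $F_{m,x}$ form a normal family.

\medskip\noindent{\em Step 2: the position of the maximum.}
We show that, for large $m$,
\begin{equation}
\label{e:max}
m|y_m|^k\leq20\eta/\mu,\qquad\mbox{hence}\quad m|v(y_m)|\leq p_0.
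\end{equation}
Suppose that the first inequality fails along a subsequence, on which we
may assume $y_m$ to have constant sign. Let $n=n_m$ be the least positive
integer for which $\beta_m=|\sigma^n(y_m)/y_m|^k\leq1/20$. Then
$\beta_m\geq\mu/20$, so $\eta\leq\beta_mm|y_m|^k$. Each of the $n$ steps has
length at least $|y_m|^k/C$, whence $n\leq C|y_m|^{1-k}=O(m^{1-1/k})$.

Let $h_m=g_m^{\pm1}$, with the same exponent as in $\sigma=\psi^{\pm1}$.
There are points $\xi_m=y_m+o(1/m)$ such that
\begin{equation}
\label{e:xi}
h_m^n(\xi_m)/\sigma^n(y_m)\to1,\qquad
(h_m^n)'(\xi_m)-(\sigma^n)'(\xi_m)\to0.
\end{equation}
In case (b), $n$ is bounded and we may take $\xi_m=y_m$. In case (a), choose
$\delta_m>0$ tending to zero with $n\|h_m-\sigma\|\leq\delta_m/m$, and let
$x\in[y_m,y_m+\sqrt{\delta_m}/m]$. The points $\sigma^j(x)$, $j\leq n$, stay
at distance at least $m^{-1/k}/C$ from $0$. As $\sigma'\leq1$, induction
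gives $|h_m^j(x)-\sigma^j(x)|\leq j\|h_m-\sigma\|$ for $j\leq n$. The mean
value theorem for $h_m^n-\sigma^n$ on this interval now provides $\xi_m$.

By (\ref{e:Julia}),
$(\sigma^n)'(\xi_m)=v(\sigma^n(\xi_m))/v(\xi_m)\geq\beta_m/4-o(1)$.
Moreover, $f_m(\xi_m)/f_m(y_m)\to1$ by normality, since $|F_{m,y_m}(0)|=1$.
Applying (\ref{e:Julia}) to $f_m$ and using (\ref{e:xi}), we obtain
\[
|f_m(h_m^n(\xi_m))|\geq(\beta_m/4-o(1))\,A_mw_m(y_m).
\]
On the other hand, $Q(h_m^n(\xi_m))\leq Q(y_m)$ and
$\eta\leq\beta_mm|y_m|^k$, so
\[
w_m(h_m^n(\xi_m))\leq(2\beta_m+o(1))^2\,w_m(y_m).
\]
By the definition of $A_m$, $\beta_m/4\leq4\beta_m^2+o(1)$. This contradicts
$\mu/20\leq\beta_m\leq1/20$.

\medskip\noindent{\em Step 3: the limit.}
Let $x_m\to0$ and $mv(x_m)\to p$ with $|p|\leq p_0$, allowing $p=0$ for the
moment. Then $m|x_m|^k$ is bounded and $mQ(x_m)\to0$, so $w_m(x_m)\asymp1$.
Put $F_m=F_{m,x_m}$, $T_m=mA_mw_m(x_m)$ and $V(z)=p+v'(0)z$. The map
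\[
G_m(z)=m\left[g_m(x_m+z/m)-x_m\right]
\]
is the flow of $T_mF_m$. Since $mv(x_m+z/m)\to V(z)$, either assumption
implies that $G_m\to G=\varphi_V$ locally uniformly on $\oR$. By
(\ref{e:Julia}), if $F_m(0)\neq0$,
\begin{equation}
\label{e:T}
T_m=\int_0^{G_m(0)}\frac{dz}{F_m(z)}.
\end{equation}

Pass to a subsequence along which $F_m\to F$, and suppose that $p\neq0$ and
$F\not\equiv0$. On a compact interval free of zeros of $F$, the derivatives
$G_m'=F_m(G_m)/F_m$ converge uniformly. Hence $F\circ G=G'F$ on this
interval and, $G$ being affine, on $\oC$. If $k=1$, then $G$ is a homothety
with ratio $\psi'(0)\neq1$ about the zero of $V$. Comparing Taylor
coefficients at that zero shows that $F$ is a multiple of $V$. If $k\geq2$,
then $V\equiv p$ and $F$ has period $|p|$. For $j\neq0$, the integral
\[
\int_0^{|p|}F(x+iy)\,e^{-2\pi ij(x+iy)/|p|}\,dx
\]
does not depend on $y$. It tends to zero as $jy\to-\infty$, by
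(\ref{e:type}) and because $2\pi/|p|\geq2B$. Thus $F$ is constant. In both
cases $F=V/T$ for some $T\neq0$, and $T_m\to T$ by (\ref{e:T}).

Apply this first to $x_m=y_m$, along any subsequence for which $mv(y_m)$ and
$F_m$ converge. This is allowed by (\ref{e:max}), and $|F(0)|=1$. If
$p\neq0$, we have seen that $T_m$ converges. If $p=0$, then $G_m(0)\to0$ and
$T_m\to0$ by (\ref{e:T}). Consequently, $mA_m$ is bounded.

Finally, let $x_m$ be as in the statement. Now $T_m$ is bounded. A limit
$F\equiv0$ would imply $G_m(0)\to0$, whereas $G(0)\neq0$. Therefore every
subsequential limit of $T_mF_m$ equals $V$.
\end{proof}

\subsection{Error in position}

\begin{thm}
\label{t:position}
Let $\psi$ be a rooted warp of finite type. If no gap is obstructed, then
$E_m(\psi)=O(m^{-r})$ for every $r$. Otherwise
\[
E_m(\psi)\asymp m^{-2+1/k},
\]
where $k$ is the smallest order of an obstructed gap.
\end{thm}

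In particular, the family saturates: for a warp of finite type, an error
$O(m^{-2})$ along a subsequence already forces $\psi$ to be the flow of a
$C^\infty$ field.

\begin{proof}
{\em Lower bound.}
Let $(a,b)$ be an obstructed gap of order $k$. If the bound fails, then by
(\ref{e:shift}) there are $f_m\in\cT_m$, along a subsequence, whose flows
$g_m$ satisfy $\epsilon_m=\|g_m-\psi\|=o(m^{-2+1/k})$. Passing to inverses if
necessary, assume that $\psi>\id$ on the gap. Since $k_a,k_b\leq k$,
Lemma~\ref{l:rigid}(a) applies at both end points. For a small fixed $p>0$,
choose $x_m\to a$ and $\tilde x_m\to b$ in the gap with
$mv_a(x_m)=mv_b(\tilde x_m)=p$. Then
\begin{equation}
\label{e:windows}
\begin{array}{ll}
f_m/v_a\to1&\mbox{uniformly on }\{|\tau_a-\tau_a(x_m)|\leq3\},\\[2pt]
f_m/v_b\to1&\mbox{uniformly on }\{|\tau_b-\tau_b(\tilde x_m)|\leq3\}.
\end{array}
\end{equation}
Indeed, after rescaling, these sets converge to compact intervals of the
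form $\{\varphi_{sV}(0):|s|\leq3\}$, on which the limit field $V$ has no
zero.

Let $N=N_m$ be the integer with
$\tau_b(\psi^N(x_m))-\tau_b(\tilde x_m)\in[0,1)$. As $v_b'$ is bounded,
$\log v_b$ is a Lipschitz function of $\tau_b$. By (\ref{e:P}),
$v_b(\psi^j(x_m))\geq1/(Cm)$ for $0\leq j\leq N$, while $\epsilon_m=o(1/m)$.
Hence, whenever $|\tau_b(y)-\tau_b(\psi^j(x_m))|\leq2$, the point $g_m(y)$
lies in the gap and
\[
|\tau_b(g_m(y))-\tau_b(y)-1|\leq C\epsilon_m/v_b(\psi^j(x_m)).
\]
The sum of these bounds over $0\leq j<N$ is at most
\[
C\epsilon_m\int_{x_m}^{\psi^N(x_m)}\frac{dx}{v_b(x)^2}
\leq C\epsilon_m\left(m^{2-1/k_a}+m^{2-1/k_b}\right)\to0,
\]
because $x_m-a\asymp m^{-1/k_a}$ and $b-\psi^N(x_m)\asymp m^{-1/k_b}$. By
induction over the steps, $\tau_b(g_m^N(x))=\tau_b(x)+N+o(1)$ uniformly in
$x\in[x_m,\psi(x_m)]$. In particular, $g_m^N(x)$ lies in the second set of
(\ref{e:windows}). For such $x$, (\ref{e:Julia}) gives
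\[
\int_{x_m}^x\frac{dy}{f_m(y)}=\int_{g_m^N(x_m)}^{g_m^N(x)}\frac{dy}{f_m(y)},
\]
which by (\ref{e:windows}) reads
$\tau_a(x)-\tau_a(x_m)=\tau_b(x)-\tau_b(x_m)+o(1)$. The function
$\tau_a-\tau_b$ is $\psi$-invariant, so its oscillation over
$[x_m,\psi(x_m)]$ does not depend on $m$. It is therefore constant, and the
gap is not obstructed, a contradiction.

\medskip\noindent{\em Upper bound.}
Label the end points of each gap $a$ and $b$, periodically and in such a way
that $k_a\leq k_b$; we no longer require $a<b$. Let $u=v_a$ on each gap and
$u=0$ at the fixed points. Then $u$ is periodic and Lipschitz, and
$\varphi_u=\psi$. If no gap is obstructed, $u$ is $C^\infty$ and we apply
(\ref{e:Gronwall}) to $f=S_m^0u$. In general, Jackson's theorem
\cite[Chapter~7]{DeVoLore93} provides a polynomial within $C/m$ of $u$.
Subtracting its value at $\pi$ settles the case $k=1$.

Let $k\geq2$. We modify $u$ on each obstructed gap, near $b$. Take $b$ as the
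origin and write $v=v_b$, $\tau=\tau_b$ and $l=k_b\geq k$. By (\ref{e:P}),
$v_a=vP(\tau)$ with $P(t)=\sum_jP_je^{2\pi ijt}$. Let $\chi$ be an even
$C^\infty$ function, supported in $[-1/(4\pi),1/(4\pi)]$, that is the
characteristic function of a probability distribution. For $s>0$ put
\[
P(t,s)=\nu(s)\sum_j\chi(j/s)P_je^{2\pi ijt},
\]
where $\nu(s)$ is determined by $\int_0^1dt/P(t,s)=1$. The sum is an average
of translates of $P$ and so lies between $\min P$ and $\max P$. It follows
that $P(t,s)$ is bounded away from zero, and that $\nu(s)$ and $P(t,s)$ have
bounded derivatives of all orders with respect to $t$ and $\log s$.
Moreover, $P(t,s)=1$ for $s\leq4\pi$. Since
$|\chi(y)-1|+|y\chi'(y)|\leq Cy^2$,
\begin{equation}
\label{e:Ps}
|P(t,s)-P(t)|+|s\,\partial_sP(t,s)|\leq C\min(1,s^{-2}).
\end{equation}
Let $\zeta$ be a smooth cut-off with small support that equals one near $0$.
On the gap, set
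\[
u_m=(1-\zeta)\,v_a+\zeta\,v\,P(\tau,m|v|),
\]
and let $u_m=u$ outside the obstructed gaps. The derivative of
$vP(\tau,m|v|)$ is $v'P+\partial_tP+v's\,\partial_sP$, so the $u_m$ are
uniformly Lipschitz.

First compare $\varphi_{u_m}$ with $\psi$. For $x$ in the gap and in a small
fixed neighbourhood of $0$, the time that $u_m$ needs to carry $x$ to
$\psi(x)$ is
\[
\int_{\tau(x)}^{\tau(x)+1}\frac{dt}{P(t,s(t))},\qquad
s(t)=m|v(\tau^{-1}(t))|.
\]
It would be one if $s$ were constant. Now $(\log s)'=v'=O(|x|^{l-1})$ along
the path, and the speed is $O(|x|^l)$. Thus, by (\ref{e:Ps}),
\[
|\varphi_{u_m}(x)-\psi(x)|\leq C|x|^{2l-1}\min(1,m^{-2}|x|^{-2l})
\leq Cm^{-2+1/l}.
\]
All other trajectories in the gap stay a fixed distance away from $0$ up to
time one. There $|u_m-u|\leq Cm^{-2}$, and (\ref{e:Gronwall}) applies. Hence
$\|\varphi_{u_m}-\psi\|\leq Cm^{-2+1/k}$.

It remains to replace $u_m$ by a polynomial. If $P(\tau,m|v|)$ is replaced by
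one in the definition of $u_m$, we get a field that does not depend on $m$
and equals the local field near each fixed point, so is $C^\infty$. On an
obstructed gap, $u_m$ differs from it by $\sum_jb_je^{2\pi ij\tau}$, where
\[
b_j=\zeta\,v\left[\nu(m|v|)\,\chi\!\left(\frac{j}{m|v|}\right)P_j
-{\bf 1}\{j=0\}\right].
\]
On the support of $b_j$ we have $m|v|\geq4\pi\max(1,|j|)$, hence
$|x|\geq m^{-1/2}/C$. As $|v^{(i)}|\leq C_i|v|\,|x|^{-i}$, it follows that
$|b_j^{(i)}|\leq C_i|P_j|m^{i/2}$. For $|n|>m$, on the same set, the phase
$\Phi(x)=2\pi j\tau(x)-nx$ satisfies
\[
|\Phi'|\geq|n|-m/2\geq|n|/2,\qquad
|\Phi^{(i+1)}|\leq C_i\,m^{1+i/2}\quad(i\geq1).
\]
Integrating by parts $r$ times gives
$|\int b_je^{i\Phi}dx|\leq C_r|P_j|(\sqrt m/|n|)^r$. Summing over $j$ and
$|n|>m$, we see that $\|S_mu_m-u_m\|$ decays faster than any power of $m$.
By (\ref{e:Gronwall}), $f=S_m^0u_m$ attains the required error.
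\end{proof}

\subsection{Error in speed}

For a hyperbolic warp, the error in speed can be found up to a factor
$1+o(1)$. Given a clock $\tau$ on a gap $I$ with end point $a$, put
\[
U_a[\tau]=\log\frac{(e^{\ell_a\tau})'}{(e^{\ell_a\tau_a})'}
=\ell_a(\tau-\tau_a)+\log\frac{\tau'}{\tau_a'}.
\]
This function is $\psi$-invariant, hence bounded. Define
\begin{equation}
\label{e:kappa}
\kappa(\psi)=\max_I\ \inf_\tau\ \max_{a\in\partial I}\
\frac{|\ell_a|}{2}\osc U_a[\tau],
\end{equation}
where $I$ runs through the gaps and $\tau$ through the clocks on $I$. Note
that $\kappa$ is invariant under smooth conjugation.

\begin{thm}
\label{t:speed}
Let $\psi$ be a hyperbolic rooted warp. Then
\[
\lim_{m\to\infty}D_m(\psi)\log m=\kappa(\psi).
\]
The limit is positive if and only if some gap is obstructed.
\end{thm}

Thus, in the obstructed case, accuracy $\epsilon$ requires degree
$\exp\{(\kappa+o(1))/\epsilon\}$. The upper bound uses the idea, taken from
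\cite{BCVW08}, of spreading a correction over many iterates near a fixed
point. Lemma~\ref{l:rigid} shows that only about $\log m/|\ell_a|$ iterates
are available.

\begin{proof}
If no gap is obstructed, $\tau=\tau_a$ gives $\kappa=0$. At the extrema of
$\tau-\tau_a$ we have $\tau'=\tau_a'$, so
$\osc U_a[\tau]\geq|\ell_a|\osc(\tau-\tau_a)$. Therefore
$\osc(\tau_a-\tau_b)\leq2\kappa(\ell_a^{-2}+\ell_b^{-2})$ on each gap
$(a,b)$, which proves the last assertion. For later use, note that
$e^{\ell_a\tau_a}$ is a smooth coordinate up to and including $a$, because
$\ell_a/v_a(x)-1/(x-a)$ is smooth at $a$.

\medskip\noindent{\em Lower bound.}
Suppose that, along a subsequence, the maps $g_m(\cdot-\alpha_m)\in\cR_m$
with $g_m=\varphi_{f_m}$ have errors $\epsilon_m$ such that
$\epsilon_m\log m\to\kappa'<\infty$. We must show that $\kappa\leq\kappa'$.
By (\ref{e:shift}), $\alpha_m\to0$ and $g_m\to\psi$ in $C^1$. Hence, for
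large $m$, $f_m$ has one zero $a_m\to a$ near each fixed point $a$, and no
others.

Fix a gap $I$, a point $x_0\in I$, and a compact interval $J\subset I$ whose
interior contains $x_0$ and $\psi(x_0)$. Put $t_m(x)=\int_{x_0}^xdy/f_m(y)$,
so that $t_m\circ g_m=t_m+1$. For an end point $a$ of $I$, write
$\ell=\ell_a$ and $\ell_m=f_m'(a_m)=\log g_m'(a_m)\to\ell$, and let
\[
\Lambda_m=\log|(e^{\ell_mt_m})'|,\qquad\Lambda=\log|(e^{\ell\tau_a})'|.
\]
Translate $a_m$ and $a$ to the origin and apply Lemma~\ref{l:rigid}(b). It
shows that $F_m(z)=mf_m(a_m+z/m)$ tends to $\ell z$ locally uniformly on
$\oC$. Thus
\[
\frac{d}{dz}\Lambda_m(a_m+z/m)=\frac{F_m'(0)-F_m'(z)}{F_m(z)}\to0
\]
uniformly for $0<|z|\leq1$ on the side of $I$. So the oscillation of
$\Lambda_m$ within distance $1/m$ of $a_m$ tends to zero.

Assume that $\ell<0$. For each $\delta>0$, $C^1$ convergence gives
$|g_m^j(x)-a_m|\leq C_\delta e^{(\ell+\delta)j}$ for $x\in J$, $j\geq0$ and
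large $m$. Hence there are $n=n_m\sim\log m/|\ell|$ such that $g_m^n(J)$ lies
within $1/m$ of $a_m$. Iterating
$\Lambda_m\circ g_m+\log g_m'=\Lambda_m+\ell_m$, we get, uniformly in
$x,y\in J$,
\[
\Lambda_m(x)-\Lambda_m(y)=\sum_{j=0}^{n-1}
\left[\log g_m'(g_m^j(x))-\log g_m'(g_m^j(y))\right]+o(1).
\]
Replacing $\log g_m'$ by $\log\psi'(\cdot+\alpha_m)$ changes the sum by at
most $2n\epsilon_m$. The terms of the new sum are dominated by a geometric
sequence, so it converges uniformly to
\[
\sum_{j=0}^\infty\left[\log\psi'(\psi^j(x))-\log\psi'(\psi^j(y))\right]
=\Lambda(x)-\Lambda(y).
\]
The last equality holds because $\Lambda\circ\psi+\log\psi'=\Lambda+\ell$ and
$\Lambda$ is continuous at $a$. If $\ell>0$, use minus the sum over
$-n\leq j\leq-1$ instead. In either case,
\begin{equation}
\label{e:osc}
\limsup_m\ \osc_J(\Lambda_m-\Lambda)\leq2\kappa'/|\ell|.
\end{equation}

The $t_m$ are uniformly bounded on $J$, and $e^{\ell_mt_m}$ changes from $1$
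to $e^{\ell_m}$ between $x_0$ and $g_m(x_0)$. Together with (\ref{e:osc}),
this bounds $|t_m'|$ away from zero and infinity on $J$. A subsequence of
$t_m$ thus converges uniformly on $J$, and the limit extends to a locally
bi-Lipschitz solution $\tau$ of $\tau\circ\psi=\tau+1$ on $I$. By
(\ref{e:osc}) and weak convergence of the derivatives, for each end point
$a$ there is a $\gamma_a>0$ such that
\[
\gamma_a\,e^{\ell_a(\tau_a-\tau)}\leq\tau'/\tau_a'\leq
e^{2\kappa'/|\ell_a|}\,\gamma_a\,e^{\ell_a(\tau_a-\tau)}
\]
almost everywhere on $J$ and, by invariance, on $I$. Take the clock $\tau_b$
of one end point as coordinate and mollify the periodic function
$\tau-\tau_b$. The displayed bounds are continuous and positive, so we obtain
clocks that satisfy them, for both end points, up to a factor arbitrarily
close to one. Since $I$ was arbitrary, $\kappa\leq\kappa'$.

\medskip\noindent{\em Upper bound.}
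Fix $\delta\in(0,1/3)$ and, periodically, a clock $\tau$ on each gap. Let $a$
be an end point of a gap, $\ell=\ell_a$ and $\lambda=e^\ell$. Choose the
additive constant in $\tau_a$ so that $U=U_a[\tau]$ satisfies
$\|U\|=\frac12\osc U$. In both coordinates $y=e^{\ell\tau_a}$ and
$z=e^{\ell\tau}$, the map $\psi$ is multiplication by $\lambda$. Regard $U$ as
a function of $z$. Then $U(\lambda z)=U(z)$ and
$y=H(z)=\int_0^ze^{-U(s)}ds$.

Let $\omega:\oR\to[0,1]$ be smooth, zero on $(-\infty,-1+\delta]$, one on
$[-\delta,\infty)$, and such that $|\omega'|\leq1/(1-3\delta)$. Put
\[
H_m(z)=\int_0^z
\exp\left\{-\omega\!\left(\frac{\log s}{\log m}\right)U(s)\right\}ds.
\]
Then $H_m(z)=z$ for $z\leq m^{-1+\delta}$. The difference $H_m-H$ is
$O(m^{-\delta})$ everywhere and constant for $z\geq m^{-\delta}$. Consider the
field which, in the coordinate $y$, takes the value $\ell zH_m'(z)$ at
$y=H_m(z)$. Its flow is $G_m(y)=H_m(\lambda H_m^{-1}(y))$. Therefore
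$G_m(y)=\lambda y+O(m^{-\delta})$ and
\begin{equation}
\label{e:G}
|\log G_m'(y)-\ell|=|\log H_m'(\lambda z)-\log H_m'(z)|
\leq\frac{|\ell|\osc U}{2(1-3\delta)\log m}.
\end{equation}
On bounded $y$-intervals, returning to the original coordinate adds only
$O(m^{-\delta})$ to this error in log speed.

On compact subsets of the gap, the field just defined differs from
$1/\tau'$ by $O(m^{-\delta})$, together with each of its derivatives. We
join the fields belonging to the two end points by a fixed partition of
unity. By (\ref{e:Gronwall}) and (\ref{e:Gronwall1}), trajectories that meet
the overlap have errors $O(m^{-\delta})$ in position and log speed. The
resulting periodic field $u_m$ equals $v_a$ near each fixed point $a$, so is
$C^\infty$. Since $H_m'\asymp1$ and $|H_m^{(i)}(z)|\leq C_iz^{1-i}$, with
$H_m$ linear up to $m^{-1+\delta}$,
\[
\|u_m^{(i)}\|\leq C_i\,m^{(1-\delta)(i-1)},\qquad i\geq1.
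\]
Hence the $C^1$ norm of $S_m^0u_m-u_m$ is $O(m^{1-\delta(i-1)})$ for every
$i\geq3$. By (\ref{e:Gronwall}) and (\ref{e:Gronwall1}), replacing $u_m$ by
$S_m^0u_m$ has a negligible effect. Now (\ref{e:G}) and optimisation over the
clocks give $\limsup D_m(\psi)\log m\leq\kappa/(1-3\delta)$. Let
$\delta\to0$.
\end{proof}

\section{Removing the root constraint}
\label{S:free}

The constraint $f(\pi)=0$ removes one parameter to compensate for the shift,
but it also forces the flow to have a fixed point. One may instead prescribe
the time that the flow needs for one revolution.

\begin{defn}
Let $\gamma=(\sqrt5-1)/2$. Write $\cH_m$ for the family of maps
$\varphi_f(\cdot-\alpha)$ with $\alpha\in\oR$, $f\in\cT_m$, $f>0$ and
$\int_{-\pi}^\pi dx/f(x)=1/\gamma$.
\end{defn}

Like $\cR_m$, this family has $2m+1$ parameters and contains all shifts.
Recall that the rotation number of a warp is $\lim_n\psi^n(0)/(2\pi n)$. We
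need two results from \cite{Herm79}. First, the rotation number of
$\psi(\cdot+\alpha)$ takes each irrational value for exactly one
$\alpha\in\oR$. Secondly, a warp with rotation number $\gamma$ equals
$H^{-1}(H+2\pi\gamma)$ for a warp $H$, which is unique up to an additive
constant and analytic if the given warp is. The resulting decomposition into
a shift and a conjugate of a shift is Herman's, cf.\
\cite[Section~1.3]{BCVW08}. We only draw the consequence for approximation.

\begin{thm}
\label{t:free}
Each member of $\cH_m$ determines its parameters $(f,\alpha)$. For every warp
$\psi$ there are $h_m\in\cH_m$ such that
$\|h_m-\psi\|+\|\log h_m'-\log\psi'\|$ is $O(m^{-r})$ for every $r$. If
$\psi$ is analytic, the error is $O(e^{-cm})$ for some $c>0$.
\end{thm}

\begin{proof}
If $h=\varphi_f(\cdot-\alpha)\in\cH_m$, then $H(x)=2\pi\gamma\int_0^xdy/f(y)$
is a warp that conjugates $h(\cdot+\alpha)$ to the shift over $2\pi\gamma$.
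By the two uniqueness statements, $h$ determines $\alpha$ and $f$.

Given $\psi$, choose $\alpha$ and $H$ with
$\psi(\cdot+\alpha)=H^{-1}(H+2\pi\gamma)$ and put $v=2\pi\gamma/H'$. Then
$\psi=\varphi_v(\cdot-\alpha)$ and $\int_{-\pi}^\pi dx/v=1/\gamma$. The sums
$S_mv$ converge to $v$ in $C^1$ at the stated rates and are eventually
positive. The constants $c_m=\gamma\int_{-\pi}^\pi dx/S_mv$ tend to one at
the same rates. Take $f=c_mS_mv$ and apply (\ref{e:Gronwall}) and
(\ref{e:Gronwall1}).
\end{proof}

\section{Applications}
\label{S:applic}

In this section, we show that the slowest rate in Theorem~\ref{t:position} is
the typical one and compute its effect on the alignment of two curves.

\subsection{Explicit and typical warps}

Non-embedding results of the following kind go back to Szekeres
\cite{Szek64} and Karlin and McGregor \cite{KarlMcGr68}. We include a short
proof for our setting.

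\begin{res}
\label{l:entire}
If a rooted warp $\psi\neq\id$ is the restriction of an entire function,
then all its gaps are obstructed.
\end{res}

\begin{proof}
Suppose that $\tau=\tau_a=\tau_b$ on some gap and let $\Phi=\tau^{-1}$, so
that $\Phi(t+1)=\psi(\Phi(t))$. We use the Koenigs and Fatou coordinates at
the attracting end point \cite[Sections~8 and~10]{Miln06}. The generator
they define has the same leading term as the local field of
Section~\ref{S:Mather}, and so coincides with it. Hence, for large $R$,
$\Phi$ extends from $(R,\infty)$ to a bounded holomorphic function on
$\{{\rm Re}\,t>R\}$, with an imaginary period, if the multiplicity is one,
and on $\{{\rm Re}\,t>R-|{\rm Im}\,t|\}$ otherwise. The same holds at the
repelling end point with $-t$ in place of $t$.

The functional equation extends $\Phi$ from a left half plane to an entire
function, which agrees with both extensions by the identity theorem. If one
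multiplicity exceeds one, the two regions cover all but a bounded set. If
not, periodicity bounds $\Phi$ on the remaining vertical strip. By
Liouville's theorem $\Phi$ is constant, a contradiction.
\end{proof}

\begin{ex}
{\rm
Let $\psi(\theta)=\theta+\epsilon(\sin\theta)^k$ with $k\geq1$ and
$0<|\epsilon|<1/k$. The fixed points are the multiples of $\pi$ and have
multiplicity $k$. By Lemma~\ref{l:entire} and Theorem~\ref{t:position},
$E_m(\psi)\asymp m^{-2+1/k}$, so all exponents occur. For $k=1$, moreover,
$D_m(\psi)\sim\kappa/\log m$ with $\kappa>0$. In $\cH_m$ these warps are
approximated exponentially fast.
}
\end{ex}

\begin{res}
The hyperbolic warps all of whose gaps are obstructed form an open and dense
subset of the rooted warps in the $C^\infty$ topology.
\end{res}

\begin{proof}
Hyperbolic fixed points persist and move continuously under perturbation,
and no new ones appear. By (\ref{e:Julia}),
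$v_a(x)=\lim\ell_a(\psi^n(x)-a)/(\psi^n)'(x)$, where $n\to\infty$ or
$n\to-\infty$ according as $a$ attracts or repels. The convergence is
geometric, uniformly over a $C^2$ neighbourhood of $\psi$. Hence $v_a(x)$
depends continuously on $\psi$ and the set is open.

For density, approximate $\psi-\id$ by a trigonometric polynomial $q$ with
$q(\pi)=0$. After adding a small multiple of $\sin\theta$ we may assume that
$q'(\pi)\neq0$. Let $t$ be a small regular value of
$q(\theta)/(1+\cos\theta)$ on $(-\pi,\pi)$. Then
$\theta+q(\theta)-t(1+\cos\theta)$ is a hyperbolic rooted warp to which
Lemma~\ref{l:entire} applies.
\end{proof}

\subsection{Least squares alignment}

Let $\Gamma:\oR\to\oR^2$ be a $2\pi$-periodic $C^1$ parametrisation of a
Jordan curve, with $\Gamma'\neq0$ everywhere. Suppose that $\Gamma$ and
$X=\Gamma\circ\psi$ are observed without noise, discretisation or smoothing,
and that $X$ is aligned to $\Gamma$. Up to a constant factor, the optimal
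value of the criterion in \cite[Section~4.2]{Lies13} is then
\[
M_m=\inf_{h\in\cR_m}\int_{-\pi}^\pi
|X(h^{-1}(\theta))-\Gamma(\theta)|^2\,d\theta.
\]

\begin{thm}
If $\psi$ is a hyperbolic rooted warp with an obstructed gap, then
$M_m\asymp m^{-3}$.
\end{thm}

\begin{proof}
The ratio $|\Gamma(x)-\Gamma(y)|/d(x-y)$ is bounded away from zero and
infinity. We may therefore replace the integrand by $d(e(\theta))^2$, where
$e=\psi\circ h^{-1}-\id$ is periodic and $e'\geq-1$.

Let $\delta=\max d(e)$. If $\delta<\pi$, then $e$ stays within $\delta$ of a
single multiple of $2\pi$, which can be absorbed in the shift. Hence
$\delta\geq\min(\pi,E_m(\psi))\geq1/(Cm)$ for large $m$, by
Theorem~\ref{t:position}. Either $d(e)\geq\delta/2$ everywhere, or the range
of $e$ contains an interval of length $\delta/2$ on which $d\geq\delta/2$. In
the second case $e$, being periodic, crosses this interval downwards, which
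takes a $\theta$-interval of length at least $\delta/2$. In both cases
$\int d(e)^2\geq(\delta/2)^3$, and the lower bound follows.

For the upper bound, take the Lipschitz field $u$ from the proof of
Theorem~\ref{t:position}. By (\ref{e:P}), $|u^{(i)}|\leq C_i\rho^{1-i}$ at
distance $\rho$ from the fixed points. Its $n$-th Fourier coefficient is
$O(n^{-2})$. To see this, cut off smoothly the part within $1/|n|$ of the
fixed points and integrate the remainder by parts three times. The de la
Vall\'ee Poussin means $u_m\in\cT_m$ of $u$ are thus uniformly Lipschitz and
differ from $u$ by $O(1/m)$ uniformly and by $O(m^{-3/2})$ in $L_2$.

Let $K_m\in\cT_m$ be the Fej\'er kernel, scaled so that $K_m(0)=1$. Its $L_2$
norm is $O(m^{-1/2})$ and $\|K_m'\|\leq m$. The polynomials
$f=u_m-u_m(\pi)K_m(\cdot-\pi)$ vanish at $\pi$, are uniformly Lipschitz and
lie within $O(m^{-3/2})$ of $u$ in $L_2$. The derivatives of $\varphi_{sf}$,
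$0\leq s\leq1$, are bounded away from zero and infinity, so
(\ref{e:Gronwall}) gives $\int|\varphi_f-\psi|^2\leq Cm^{-3}$. The
substitution $\theta=\varphi_f(x)$ completes the proof.
\end{proof}

\section{Discussion}

We have determined the approximation error of alignment by rooted
trigonometric flows. For a typical smooth warp, the errors in position and
in speed have orders $1/m$ and $1/\log m$, and the least squares residual has
order $m^{-3}$. Since these are errors of best approximation, the lower
bounds apply to every estimator with values in $\cR_m$, whatever the number
of curves or sample points. Fixing the period of the flow instead of a zero
of the field removes the saturation.

The results are asymptotic in $m$ for a fixed warp. Analytic maps close to
the identity are exponentially close to flows \cite{GelfViei}, so for mild
mis-alignment the constants may be very small and the saturation may set in
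only at high degree. Theorem~\ref{t:position} does not cover fixed points of
infinite multiplicity, and Theorem~\ref{t:speed} is confined to hyperbolic
warps. It would also be of interest to know the corresponding rates for
spline fields whose knots may accumulate at the fixed points.

\end{document}
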